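# Polynomial-Time Posterior Inference for Normalized Random Measures with Arbitrary Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computational cost of posterior inference for normalized random measures (NRMs). The main theorem covers the Dirichlet process, the normalized generalized gamma (NGG) processes, and dependent networks built from them. For data drawn from the model, posterior means are approximated to any accuracy by polynomials of bounded degree in the data. The degree depends only on the accuracy and on the number of observations per unit of prior mass. It does not depend on the kernel or on any dimension.

For topic models this gives polynomial-time algorithms that come arbitrarily close to the Bayes risk, for every topic matrix. It also gives a polynomial-time approximation of the perplexity of typical documents of any length. For worst-case documents we prove that approximating the perplexity and sampling the posterior are NP-hard, for every power-law NGG and every fixed Dirichlet parameter below one. This answers a question of Sontag and Roy.

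**Contents.** 1 Introduction. 2 Background. 3 Operations. 4 Posteriors for Typical Data. 5 Posteriors for Worst-Case Data. A Proofs.

## 1 Introduction

This paper asks when the posterior of a model built from NRMs can be computed efficiently. Chen, Buntine and Ding [CBD12], following [LGF10], combine NRMs by superposition, subsampling and point transition, and the resulting networks serve as priors for topic models [CDB12]. They give posterior formulas based on [JLP09] and a slice sampler based on [GW11]. These methods come with no bound on the time needed to reach the posterior. The same difficulty arises in evaluation, because the likelihood of a held-out document is itself a high-dimensional integral [WMSM09, Bun09].

The question is open even for one document in latent Dirichlet allocation (LDA) [BNJ03] with known topics. Sontag and Roy [SR11] observed that the posterior is log-concave, and so can be sampled, when the Dirichlet parameter is at least one. They proved sampling NP-hard for a parameter that tends to zero with the size of the instance, and left the general case open. Arora et al. [AGK+16] gave efficient estimators for well-conditioned topic matrices and for documents long enough to determine their topic proportions. Recent theory for Dirichlet process mixtures [ALRZ23, Asc26] concerns posterior concentration as the sample grows. We know of no earlier guarantee that allows an arbitrary topic matrix, a sparse or power-law prior, and a posterior that remains diffuse.

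We prove three results.

1. For data drawn from the model, posterior means are close to polynomials whose degree is independent of the kernel and of all dimensions (Theorem 1).
2. For every topic matrix, posterior topic proportions, topic assignments and perplexity can therefore be approximated in polynomial time (Theorems 2 and 3, Corollary 1). The first two tasks require the document length to be at most a constant times the prior mass. The third has no such restriction.
3. On worst-case documents, inference is NP-hard throughout the symmetric NGG family, apart from the log-concave Dirichlet case (Theorem 4).

The positive results come from the dependency operations themselves. Subsample the observations, then superpose fresh clusters so as to restore the original law. This can be done without knowing the latent clusters. We show that the resulting operator remains a contraction for *complex* subsampling rates, in a region that does not depend on the kernel. Its Taylor coefficients at rate zero are polynomials in the data, and analytic continuation carries them to rates near one.

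Several ingredients are borrowed. For real rates the invariance is a form of discrete self-decomposability [SvH79]. Passing from noise stability to polynomial regression is standard for self-adjoint noise operators [KOS08], although our operator is not self-adjoint. Complex analysis is used to invert erasures in [MS13], and Taylor interpolation is used for partition functions in [Bar16]. The error of low-degree estimators is studied in [SW22], mainly as evidence of hardness. Our reduction follows the pattern of encoding a cut by bimodal gadgets [Sly10].

Section 2 sets out the models. Section 3 develops subsampling at complex rates. Section 4 treats typical data and Section 5 treats worst-case data. All proofs are in Appendix A.

## 2 Background

This section recalls NRMs and puts mixtures, topic models and networks into a common form. All spaces are standard Borel.

### 2.1 Normalized random measures

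Let $H$ be a probability measure on $\Theta$, possibly with atoms, and let $M>0$. Let $\{(J_i,\theta_i)\}$ be a Poisson process with mean measure $M\rho(t)\,dt\,H(d\theta)$. The completely random measure (CRM), its total mass and the NRM are
$$\tilde\mu=\sum_iJ_i\delta_{\theta_i},\qquad T=\tilde\mu(\Theta),\qquad \mu=\tilde\mu/T .$$

**Monotone Lévy density:** We call a Lévy density $\rho$ *monotone* if $te^{t}\rho(t)$ is nonincreasing. Rescaling the jumps does not change $\mu$, so $e^t$ could be replaced by $e^{bt}$ for any $b>0$.

**Normalized generalized gamma:** For $0\le a<1$ the NGG has Lévy density
$$\rho_a(t)=\frac{t^{-1-a}e^{-t}}{\Gamma(1-a)},$$
which is monotone. We absorb the factor $a$ of [CBD12] into $M$, so that $a=0$ is the Dirichlet process. The $j$-th cumulant of $\tilde\mu(S)$ is $MH(S)(1-a)(2-a)\cdots(j-1-a)$.

### 2.2 Mixtures, topic models and networks

**Poisson sample:** Let $A(\theta,dx)$ be any probability kernel into a data space $\mathbb X$. Let $u_\theta\ge0$ be a bounded measurable function, called the *exposure*. Each atom $(J_i,\theta_i)$ emits a Poisson$(u_{\theta_i}J_i)$ number of independent points with law $A(\theta_i,\cdot)$. The data $X$ is the multiset of all emitted points.

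Suppose the exposure is a constant $u$. Then $X$ is a sample of size Poisson$(uT)$ from the mixture $\int A(\theta,\cdot)\mu(d\theta)$. The posterior given $X$ is the conditional posterior of [CBD12, Section 4.2], with latent relative mass $u$. For the NGG, $\mathbb E|X|=uM$, so $u$ is the number of observations per unit of mass. For the Dirichlet process, $T$ is independent of $\mu$, and the posterior of $\mu$ given $X$ is the ordinary one.

**Topic model:** Take $\Theta=\{1,\dots,K\}$ and $\mathbb X=\{1,\dots,V\}$, so that $A$ is a stochastic $K\times V$ matrix. Topic $k$ has mass $\alpha_k=MH(k)>0$ and weight $W_k=\tilde\mu(\{k\})$. A *document of length $n$* has labels $z_1,\dots,z_n$ drawn independently from $\mu$, and words $x_j\sim A(z_j,\cdot)$. We write $p(x)$ for the marginal probability of the word sequence. Its perplexity is $p(x)^{-1/n}$.

This is the document level of a hierarchical NRM with parent measure $H$. For $a=0$ it is LDA, or the document level of a hierarchical Dirichlet process [TJBB06].

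**Dependent network:** Start from independent CRMs with Lévy density $\rho$. Apply finitely many superpositions, subsamplings and point transitions, and take a Poisson sample at each node. Mark each original atom with its source, its location, and all the coin flips and moves it undergoes. By the marking theorem, the marked atoms form a single CRM.

The pooled data, tagged by node, is then a Poisson sample as defined above. The exposure of an atom is the sum of the exposures of the nodes it reaches, counted with multiplicity. If these sums are bounded, the size of the network plays no role in Theorem 1.

### 2.3 Clusters and polynomials

From here to the end of Section 4.1, $\rho$ is monotone and $u_\theta\le u$ for some $u\ge1$. Put $\zeta=u/(1+u)$.

**Cluster process:** A *cluster* is a pair $(\theta,B)$, where $B$ is the nonempty multiset emitted by one atom at $\theta$. The clusters form a Poisson process $\Pi$ with a finite mean measure $\Lambda$. Under $\Lambda$, the location has measure $MH(d\theta)$, the size $k\ge1$ has weight
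$$\lambda_k(\theta)=\int_0^\infty e^{-u_\theta t}\frac{(u_\theta t)^k}{k!}\rho(t)\,dt,$$
and the $k$ points are independent with law $A(\theta,\cdot)$. The data $X$ is the union of the clusters, with the partition and the locations hidden.

**Lemma 1 (Cluster sizes).** *For $k\ge j\ge1$, $\;k\lambda_k(\theta)\le\zeta^{k-j}\,j\lambda_j(\theta)$.*

**Polynomials in the data:** Write $L^2(X)\subseteq L^2(\Pi)$ for the square-integrable complex functions of $X$ and of $\Pi$. Let $\mathcal P_D\subseteq L^2(X)$ be the closed span of the constants and the statistics
$$\sum_{i_1,\dots,i_j\ \text{distinct}}g(x_{i_1},\dots,x_{i_j}),\qquad j\le D,\quad g\text{ bounded}.$$
In a topic model, $\mathcal P_D$ is the space of polynomials of degree at most $D$ in the word counts $X_1,\dots,X_V$.

## 3 Operations

This section defines subsampling at a complex rate, first for one cluster and then for the whole process.

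### 3.1 Operations on a cluster

**Subsampling of a cluster:** For $c\in\mathbb C$ and a function $f$ of a cluster, let
$$S_cf(\theta,B)=\sum_{\emptyset\ne B'\subseteq B}c^{|B'|}(1-c)^{|B|-|B'|}f(\theta,B'),$$
where repeated points are treated as distinct. For $c\in[0,1]$ this is the mean of $f$ when each point is kept with probability $c$, with the convention $f(\theta,\emptyset)=0$. Define
$$\Omega=\{c\in\mathbb C:\ |c|+\sqrt\zeta\,|1-c|\le1\}.$$

**Lemma 2 (Complex contraction).** *For every $c\in\Omega$, $S_c$ is a contraction of $L^2(\Lambda)$. The set $\Omega$ contains the disc $|c|\le 1/(4(1+u))$, and all points $e^{-t}$ with $|\arg t|\le\arctan(u^{-1/2})$.*

### 3.2 Operations on the cluster process

For $f\in L^2(\Lambda)$ put
$$I(f)=\sum_{C\in\Pi}f(C)-\int f\,d\Lambda,\qquad \mathcal E(f)=e^{-\int f\,d\Lambda}\prod_{C\in\Pi}(1+f(C)).$$
The Wiener–Itô expansion [LP17, Chapter 18] identifies $L^2(\Pi)$ with the orthogonal sum of the symmetric tensor powers of $L^2(\Lambda)$. Under this identification, $I(f)$ is $f$ in the first power, and $\mathcal E(f)$ is $\bigoplus_jf^{\otimes j}/\sqrt{j!}$.

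**Subsampling with superposition:** For $c\in\Omega$, let $\mathcal T_c=\bigoplus_jS_c^{\otimes j}$. By Lemma 2 this is a contraction of $L^2(\Pi)$, and
$$\mathcal T_cI(f)=I(S_cf),\qquad \mathcal T_c\,\mathcal E(f)=\mathcal E(S_cf).\tag{1}$$
For real $c$, it is the Markov operator that subsamples the points and then superposes independent clusters to restore the mean measure $\Lambda$.

**Lemma 3 (Smoothing gives low degree).** *For $c\in\Omega$, $\mathcal T_c$ maps $L^2(X)$ into itself. Let $D\ge3$ and*
$$\vartheta=\arctan(u^{-1/2}),\qquad R=\sqrt2\log(4e(1+u)),\qquad t=R\Big(\frac{\log D}{D}\Big)^{2\vartheta/\pi}.$$
*Then $\operatorname{dist}(\mathcal T_{e^{-t}}Y,\mathcal P_D)\le\|Y\|/D$ for every $Y\in L^2(X)$.*

## 4 Posteriors for Typical Data

In this section expectations are taken over data drawn from the model. The kernel is fixed and arbitrary.

### 4.1 Posterior means have low degree

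**Theorem 1 (Low-Degree Theorem).** *Let $\rho$ be monotone and let the exposure be at most $u$, where $u\ge1$. For $D\ge3$ put*
$$\epsilon_D=22\sqrt{\log(4e(1+u))}\,\Big(\frac{\log D}{D}\Big)^{1/(4\sqrt u)}.$$
*The following hold for every mass $M$, base measure $H$ and kernel $A$.*

1. *If $F=\sum_{C\in\Pi}f(C)$ and $v(f)=\int|B|\,|f(\theta,B)|^2\,d\Lambda$ is finite, then*
$$\operatorname{dist}^2\big(\mathbb E[F\mid X],\mathcal P_D\big)\le\epsilon_D\,v(f).$$
2. *If $\varphi\in L^2(H)$ is real and $\tilde\mu(\varphi)=\int\varphi\,d\tilde\mu$, then*
$$\operatorname{dist}^2\big(\mathbb E[\tilde\mu(\varphi)\mid X],\mathcal P_D\big)\le2u\,\epsilon_D\operatorname{Var}\tilde\mu(\varphi).$$

Each left side is the excess mean squared error of the best estimator of degree $D$ over the Bayes estimator. A relative error $\varepsilon\le1/2$ is reached at degree $(u/\varepsilon)^{O(\sqrt u)}$. Part 1 covers, for example, the number of clusters and the number of observations assigned to any set of components.

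### 4.2 Algorithms for the NGG

We now fix a rational $a\in[0,1)$ and consider NGG topic models. The input consists of the topic matrix, masses and exposures, all rational, together with the data. The degree of each polynomial time bound depends only on the constants declared fixed.

**Theorem 2 (Posterior inference in polynomial time).** *Fix $u\ge1$ and $\varepsilon>0$. For a Poisson sample with exposures at most $u$, the following can be computed in polynomial time, for every topic matrix.*

1. *Estimates $\hat W_k$ such that, for all real $\varphi_1,\dots,\varphi_K$,*
$$\mathbb E\Big(\sum_k\varphi_k\big(\hat W_k-\mathbb E[W_k\mid X]\big)\Big)^2\le\varepsilon\operatorname{Var}\sum_k\varphi_kW_k .$$
2. *Estimates $\hat\pi_j(k)$ for the label of each observed word such that*
$$\mathbb E\sum_{j\le|X|}\sum_k\big(\hat\pi_j(k)-\mathbb P(z_j=k\mid X)\big)^2\le\varepsilon\,\mathbb E|X| .$$
3. *A random labelling of all the words, with law $q(\cdot\mid X)$, such that*
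$$\mathbb E\,\mathrm{KL}\big(p(z\mid X)\,\|\,q(z\mid X)\big)\le\varepsilon\,\mathbb E|X| .$$
*This part assumes that the exposures are equal and that $M\ge\alpha_0K$ for a fixed $\alpha_0>0$.*

For LDA, the first part also holds at a fixed document length.

**Corollary 1 (Topic proportions in LDA).** *Let $a=0$, and fix $L$ and $\varepsilon>0$. For every topic matrix, all masses and every $n\le LM$, a deterministic polynomial-time algorithm computes $\hat\mu$ from a document of length $n$, with*
$$\mathbb E\big(\hat\mu_k-\mathbb E[\mu_k\mid x]\big)^2\le\varepsilon\operatorname{Var}\mu_k\qquad\text{for all }k .$$

For the likelihood, no upper bound on the length is needed.

**Theorem 3 (Perplexity in polynomial time).** *Fix $\alpha_0,\varepsilon>0$. There are a constant $n_0$ and a deterministic polynomial-time algorithm with output $\hat\ell(x)$ such that*
$$\mathbb E\,\big|\hat\ell(x)-\log p(x)\big|\le\varepsilon n$$
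*for every topic matrix, all masses with $M\ge\alpha_0K$, and every document length $n\ge n_0$.*

**Remark.** These results take the kernel and the parent measure as given, and do not address learning them from a corpus. The exponents in the running times are large, and we do not claim that the algorithms are practical. The sampler is accurate in relative entropy per word, which is weaker than accuracy in total variation. We do not know whether the degree in Theorem 1 can be made independent of $u$, or how far monotonicity can be relaxed. Lemma 1 fails when all clusters have one fixed size, and first-order transitions are predicted in such models [ATSZ22].

## 5 Posteriors for Worst-Case Data

This section shows that the averaging over documents cannot be removed. Let all topics have the same fixed mass $\alpha$.

**Theorem 4 (Hardness Theorem).** *Fix $a\in[0,1)$ and $\alpha>0$, with $a>0$ or $\alpha<1$. There are constants $\varepsilon_0>0$ and $L$ for which the following hold, even for documents of length $n\le LK$.*

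1. *Given $A$ and $x$, it is NP-hard to approximate $\log p(x)$ within $\varepsilon_0n$.*
2. *Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time algorithm samples the labels within total variation distance $1/2$ of $p(z\mid x)$ for all $A$ and $x$.*

**Remark.** The only case left out is $a=0$ with $\alpha\ge1$. There the posterior of $\mu$ is log-concave, and sampling and approximate integration take polynomial time [LV06, SR11]. The worst-case threshold for LDA is therefore exactly $\alpha=1$, and every power-law NGG is on the hard side. Theorems 3 and 4 concern the same models and the same accuracy. They differ only in whether the document is drawn from the model.

## A Proofs

**Proof of Lemma 1.** Write $h(t)=te^t\rho(t)$, and let $G_k$ have the Gamma$(k,1)$ law. Then
$$k\lambda_k(\theta)=\int_0^\infty\frac{u_\theta^kt^{k-1}e^{-(1+u_\theta)t}}{(k-1)!}h(t)\,dt=\Big(\frac{u_\theta}{1+u_\theta}\Big)^k\,\mathbb E\,h\Big(\frac{G_k}{1+u_\theta}\Big).$$
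The expectation is nonincreasing in $k$, and $u_\theta/(1+u_\theta)\le\zeta$. ∎

**Proof of Lemma 2.** Since $S_0=0$, assume $s=|c|>0$. Put $b_{kj}=\binom kjs^j(1-s)^{k-j}$. The binomial and negative binomial formulas give
$$\sum_{j=1}^kb_{kj}\le1,\qquad\sum_{k\ge j}\frac jk\,b_{kj}=\sum_{k\ge j}\binom{k-1}{j-1}s^j(1-s)^{k-j}=1.\tag{2}$$

Fix $\theta$. Write $\|f\|_k$ for the $L^2$ norm of $f(\theta,\cdot)$ on $k$ independent points from $A(\theta,\cdot)$, and put $y_k=\sqrt{\lambda_k}\,\|f\|_k$. The triangle inequality, Lemma 1 and the bound $\sqrt\zeta\,|1-c|\le1-s$ give
$$\sqrt{\lambda_k}\,\|S_cf\|_k\le\sum_{j=1}^k\binom kjs^j|1-c|^{k-j}\sqrt{\lambda_k}\,\|f\|_j\le\sum_{j=1}^kb_{kj}\sqrt{j/k}\;y_j .$$
By Cauchy–Schwarz and (2),
$$\sum_k\lambda_k\|S_cf\|_k^2\le\sum_k\sum_{j\le k}\frac jk\,b_{kj}\,y_j^2=\sum_jy_j^2 .$$
Integrating over $\theta$ proves the contraction.

The set $\Omega$ contains the disc of radius $(1-\sqrt\zeta)/(1+\sqrt\zeta)$. This radius is at least $(1-\zeta)/4=1/(4(1+u))$.

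Finally, let $c=e^{-r+iy}$ with $r\ge0$ and $|y|\le r/\sqrt u$. Since $re^{-r/2}\le1-e^{-r}$,
$$|1-c|^2=(1-|c|)^2+4|c|\sin^2(y/2)\le(1+1/u)(1-|c|)^2=(1-|c|)^2/\zeta .$$
Hence $c\in\Omega$. ∎

**Proof of Lemma 3.** Choose $\eta>0$ with $\zeta(1+2\eta)^2<1$. For measurable $g:\mathbb X\to\mathbb C$ with $|g|\le2\eta$, put
$$f_g(\theta,B)=\prod_{x\in B}(1+g(x))-1 .$$
By Lemma 1, $f_g\in L^2(\Lambda)$. The variable
$$E_g=\mathcal E(f_g)=e^{-\int f_g\,d\Lambda}\prod_{x\in X}(1+g(x))$$
depends on $X$ only. Expanding the product gives $S_cf_g=f_{cg}$, so (1) gives
$$\mathcal T_cE_g=E_{cg}.\tag{3}$$

*Density.* We claim that the $E_g$ with $|g|\le\eta$ span a dense subspace of $L^2(X)$. Let $Z\in L^2(X)$ be orthogonal to all of them, and take any measurable $g:\mathbb X\to[-1,0]$. The function
$$s\mapsto\mathbb E\Big[\bar Z\prod_{x\in X}(1+sg(x))\Big]$$
is analytic for $|1-s|<1$, where every factor has modulus at most one. It vanishes for small $s>0$, and therefore at $s=1$. The products obtained at $s=1$ are bounded, closed under multiplication, and generate $\sigma(X)$. Thus $Z=0$.

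Density and (3) show that $\mathcal T_c$ preserves $L^2(X)$.

*A zero of high order.* Let $Y$ be a finite linear combination of the $E_g$ with $|g|\le\eta$, and suppose $\|Y\|\le1$. Let $Z$ be a unit vector orthogonal to $\mathcal P_D$, and put $\phi(c)=\mathbb E[\bar Z\,\mathcal T_cY]$. By (3), $\phi$ extends analytically to $|c|<2$. By Lemma 2, $|\phi|\le1$ on $\Omega$.

The coefficient of $c^j$ in $\prod_{x\in X}(1+cg(x))$ lies in $\mathcal P_j$, and the other factor of $E_{cg}$ is a nonrandom power series. So $\phi$ has a zero of order greater than $D$ at $c=0$. The Schwarz lemma on the disc of Lemma 2 gives
$$|\phi(c)|\le e^{-D}\quad\text{for }|c|\le\frac1{4e(1+u)}.\tag{4}$$

*Continuation.* On the sector $\{|\arg\tau|\le\vartheta,\ |\tau|\le R\}$ consider the function
$$\phi(e^{-\tau})\exp\big(D(\tau/R)^{\pi/(2\vartheta)}\big).$$
On the two straight sides, the exponential has modulus one and $|\phi|\le1$. On the arc, $\operatorname{Re}\tau\ge R/\sqrt2$ because $\vartheta\le\pi/4$. There (4) applies, and the exponential has modulus at most $e^D$.

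By the maximum principle, the function has modulus at most one on the whole sector. At $\tau=t$ this gives $|\phi(e^{-t})|\le1/D$. Take the supremum over $Z$, and extend to all $Y$ by density. ∎

**Proof of Theorem 1.** *Part 1.* Constants lie in $\mathcal P_D$, so we may take $F=I(f)$. Then $\|F\|^2=\|f\|^2\le v$, where $v=v(f)$. Let $Y=\mathbb E[F\mid X]$, and let $c=e^{-t}$ with $t$ as in Lemma 3.

Let $B_c$ be obtained by keeping each point of $B$ with probability $c$. We suppress $\theta$ from the notation. Lemma 1 and (2) give $\sum_k\lambda_kb_{kj}\le\lambda_j$, and so
$$\int\mathbb E|f(B_c)|^2\,d\Lambda\le\int|f|^2\,d\Lambda .$$
Subtracting the contribution of the event $B_c=B$ from both sides gives
$$\int\mathbb E\big[|f(B_c)|^2;B_c\ne B\big]d\Lambda\le\int(1-c^{|B|})|f(B)|^2\,d\Lambda\le(1-c)v .$$
By (1) and Jensen's inequality,
$$\|F-\mathcal T_cF\|^2=\|f-S_cf\|^2\le\int\mathbb E|f(B)-f(B_c)|^2\,d\Lambda\le4(1-c)v .\tag{5}$$

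Since $\mathcal T_c$ is a contraction,
$$\|F-\mathcal T_cY\|\le\|F-\mathcal T_cF\|+\|F-Y\| .$$
By Lemma 3, $\mathcal T_cY$ is a function of $X$, so $F-Y$ is orthogonal to $Y-\mathcal T_cY$. Using (5) and $\|F-Y\|^2\le v$,
$$\|Y-\mathcal T_cY\|^2=\|F-\mathcal T_cY\|^2-\|F-Y\|^2\le4(1-c)v+4\sqrt{1-c}\;v\le8\sqrt t\,v .$$
Lemma 3 now gives
$$\operatorname{dist}^2(Y,\mathcal P_D)\le16\sqrt t\,v+\frac{2v}{D^2}\le18\sqrt R\,\Big(\frac{\log D}D\Big)^{\vartheta/\pi}v .$$
Since $\vartheta/\pi\ge1/(4\sqrt u)$, this is at most $\epsilon_Dv$.

*Part 2.* The atoms that emit nothing are independent of $\Pi$. The jumps of the other atoms are conditionally independent marks of the clusters. So $\mathbb E[\tilde\mu(\varphi)\mid\Pi]$ is a constant plus $\sum_{C\in\Pi}f(C)$, where
$$f(\theta,B)=\varphi(\theta)\,\mathbb E\big[J\,\big|\,\theta,|B|\big].$$
By Jensen's inequality,
$$v(f)\le uM\int\varphi^2dH\int t^3\rho(t)\,dt .$$
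The function $t^2\rho(t)$ is $te^{-t}$ times a nonincreasing function, so $\int t^3\rho\le2\int t^2\rho$. Hence $v(f)\le2u\operatorname{Var}\tilde\mu(\varphi)$, and Part 1 applies. ∎

**Proof of Theorem 2.** *Computing the projections.* Let $N_{kw}$ be the number of occurrences of word $w$ with label $k$. Given $W$, these counts are independent Poisson variables with means $u_kA_{kw}W_k$. The $W_k$ are independent and have rational cumulants. So every joint moment of bounded order of the $W_k$, $N_{kw}$ and $X_w$ is a rational number computable in polynomial time.

There are at most $(V+1)^D$ monomials of degree at most $D$. For fixed $D$ we can therefore solve the normal equations exactly in polynomial time. This gives the orthogonal projections $\hat W_k$ and $\hat N_{kw}$ of $W_k$ and $N_{kw}$ on $\mathcal P_D$. They are also the projections of the corresponding posterior means.

*Part 1.* Apply Theorem 1(2), using the linearity of the projection.

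*Part 2.* We have $N_{kw}=\sum_{C\in\Pi}f_{kw}(C)$, where $f_{kw}(\theta,B)$ is the number of copies of $w$ in $B$ if $\theta=k$, and zero otherwise. Thus $\sum_{k,w}f_{kw}^2\le|B|^2$.

By Lemma 1, the law proportional to $j\lambda_j$ is stochastically smaller than the geometric law on $\{1,2,\dots\}$ with ratio $\zeta$. That law has second moment at most $2(1+u)^2$. Therefore
$$\sum_{k,w}v(f_{kw})\le\int|B|^3\,d\Lambda\le2(1+u)^2\,\mathbb E|X| .$$
If $x_j=w$, then $\mathbb P(z_j=k\mid X)=\mathbb E[N_{kw}\mid X]/X_w$. Set $\hat\pi_j(k)=\hat N_{kw}/X_w$. The total squared error is at most
$$\sum_{k,w}\big(\hat N_{kw}-\mathbb E[N_{kw}\mid X]\big)^2,$$
and Theorem 1(1) applies.

*Part 3.* Let $s\le u$ be the common exposure. Give each observed word an independent uniform time in $[0,s]$. Let $\mathcal F_t$ contain all words and times, together with the labels of the words before time $t$. Put $m(t)=\mathbb E[W\mid\mathcal F_t]$.

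The label counts before $t$ and the word counts after $t$ are sufficient for $W$. They form a Poisson sample from a topic model with $K+V$ words and exposure $s$. So Part 1 can be used to estimate $m(t)$.

Divide $[0,s]$ into $J$ equal intervals. For $t$ in an interval with left end $t'$, let $\hat W(t)$ be the estimate of $m(t')$ from Part 1 with accuracy $\delta$. Raise its $k$-th coordinate to $\alpha_k/(1+s)$ if it is smaller. This cannot increase the error, since the atoms that emit nothing contribute at least $\alpha_k(1+s)^{a-1}$ to $m_k$.

Put $d(y,w)=y\log(y/w)-y+w$, so that $0\le d(y,w)\le(y-w)^2/w$. Each $m_k$ is a martingale. Its squared increments over the $J$ intervals therefore have total mean at most $\operatorname{Var}W_k\le\alpha_k$. It follows that
$$\int_0^s\sum_k\mathbb E\,d\big(m_k(t),\hat W_k(t)\big)\,dt\le(1+s)Ks\Big(\frac1J+\delta\Big).\tag{6}$$

The sampler labels the words in order of time. A word $w$ at time $t$ receives label $k$ with probability proportional to $A_{kw}\hat W_k(t)$, computed with that word removed from the data. The true conditional probability, given the earlier labels, has the same form with $m_k(t)$ in place of $\hat W_k(t)$.

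Apply the chain rule, and then the Mecke formula [LP17, Chapter 4] conditionally on $W$. The expected relative entropy given the times equals
$$\int_0^s\mathbb E\sum_{k,w}A_{kw}m_k\log\frac{m_k/(mA)_w}{\hat W_k/(\hat WA)_w}\,dt
=\int_0^s\mathbb E\Big[\sum_kd(m_k,\hat W_k)-\sum_wd\big((mA)_w,(\hat WA)_w\big)\Big]dt .$$
This is at most the bound in (6). The times are independent of the words and labels, so averaging over them cannot increase the relative entropy. Finally $Ks\le\mathbb E|X|/\alpha_0$, so it suffices to take $J$ large and $\delta$ small. ∎

**Proof of Corollary 1.** For bounded $n$, compute the posterior exactly by enumerating the labels. So assume that $n$ is large, and hence that $M\ge1$. Let $r_j$ be the Bayes risk for $\mu_k$ from $j$ words. It is nonincreasing in $j$, and $r_0=\operatorname{Var}\mu_k$.

We first bound its increments. By [Set94], we can write $\mu=Y\delta_\theta+(1-Y)\mu'$. Here $Y\sim\mathrm{Beta}(1,M)$, $\theta\sim H$ and the copy $\mu'$ of $\mu$ are independent. Reveal $Y$, $\theta$, and which words come from the first term. This cannot increase the risk, so
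$$r_j\ge r_j\,\mathbb E(1-Y)^2+(r_{j-1}-r_j)\big(\mathbb E(1-Y)^2-\mathbb E(1-Y)^{j+2}\big).$$
Since $\mathbb E(1-Y)^i=M/(M+i)$, for $j\le n$ we get
$$r_{j-1}-r_j\le\frac{2(M+j+2)}{Mj}\,r_j\le\frac{2(3+L)}j\,r_0.\tag{7}$$

Take a rational $\eta\in(0,1/4]$ and put $s=(1-\eta)n/M$. Let $N\sim\mathrm{Poisson}(sT)$. This is a negative binomial variable independent of $\mu$, and the first $N$ words of an infinite document form a Poisson sample. For $\varphi=1_{\{k\}}-H(k)$,
$$\mathbb E[\tilde\mu(\varphi)\mid X]=\frac{M+N}{1+s}\big(\mathbb E[\mu_k\mid X]-H(k)\big),\qquad\operatorname{Var}\tilde\mu(\varphi)=M(M+1)r_0 .$$
Theorem 2(1) with accuracy $\delta$ therefore estimates $\mathbb E[\mu_k\mid x_1,\dots,x_N]$ with mean squared error at most $2(1+L)^2\delta r_0$.

Since $\operatorname{Var}N\le(1+L)n$, the event $(1-2\eta)n\le N\le n$ has probability at least $1/2$ for large $n$. Conditioning on it at most doubles the error. On this event, the mean squared difference between the posterior means from $N$ words and from $n$ words is $r_N-r_n$. By (7) this is at most $8(3+L)\eta r_0$.

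Output the average of the estimates over the conditional law of $N$, whose weights are rational. Jensen's inequality completes the proof for small $\eta$ and $\delta$. ∎

**Proof of Theorem 3.** *Long documents.* Suppose $n\ge LK$. Let $\hat p(x)=\max_\mu p(x\mid\mu)$, so that $\hat p(x)\ge p(x)$. Its logarithm is the maximum of a concave function on the simplex, and can be computed to within $1$ in polynomial time. Grouping label sequences by their counts gives
$$\sum_x\hat p(x)\le\sum_z\max_\mu p(z\mid\mu)\le\binom{n+K-1}{K-1}.$$
By Jensen's inequality, $\mathbb E\log(\hat p/p)\le K\log(e(1+n/K))$. This is at most $\varepsilon n/2$ for a large constant $L$, which we now fix.

*Short documents.* Suppose $n<LK$, and put $s=2n/M\le2L/\alpha_0$. Given $W$, let the words of an infinite document arrive at the times of a Poisson process of rate $T$. Let $m(t)$ be the posterior mean of $W$ given the words before time $t$. Define $\hat W(t)$ on $J$ equal intervals of $[0,s]$ as in the proof of Theorem 2(3). The derivation of (6) applies unchanged.

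In the filtration of the observed words, word $w$ arrives with intensity $(m(t)A)_w$. Let $Q$ be the law under which this intensity is $(\hat W(t)A)_w$ on $[0,s]$, and all later words are independent with law $HA$. By the likelihood ratio formula for point processes [Bré81, Chapter VI], the relative entropy of the true law with respect to $Q$ on $[0,s]$ is
$$\int_0^s\sum_w\mathbb E\,d\big((mA)_w,(\hat WA)_w\big)\,dt\le\frac{2(1+s)}{\alpha_0}\Big(\frac1J+\delta\Big)n .\tag{8}$$
The inequality follows from the log-sum inequality and (6).

Let $N$ be the number of arrivals by time $s$. It has mean $2n$ and variance at most $2n(1+s)$, so $\mathbb P(N<n)\le2(1+s)/n$. By convexity, the words numbered $N+1,\dots,n$ add at most
$$n\,\mathbb E\big[\mathrm{KL}(\mu\|H);\,N<n\big]$$
to the relative entropy.

To bound this term, let $\psi(v)=\int(1-e^{-vt})\rho_a(t)\,dt$. Then $\psi'(v)=(1+v)^{a-1}$ and $-v\psi''\le\psi\psi'$. The variance formula of [CBD12, Section 5.1] gives
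$$\operatorname{Var}\mu_k=H(k)(1-H(k))\,M\int_0^\infty-v\psi''(v)\,e^{-M\psi(v)}dv\le\frac{H(k)}M .$$
Since $\mathrm{KL}\le\log(1+\chi^2)\le\sqrt{\chi^2}$, we obtain $\mathbb E\,\mathrm{KL}(\mu\|H)^2\le K/M\le1/\alpha_0$. By Cauchy–Schwarz, the added term is $O(\sqrt n)$.

Choose $J$ and $\delta$ so that (8) is at most $\varepsilon n/2$. By data processing, the law $Q(x)$ of the first $n$ words satisfies
$$\mathrm{KL}(p\|Q)\le\varepsilon n/2+O(\sqrt n).$$

It remains to remove the arrival times. There are at most $(n+1)^J$ ways to split $n$ ordered words into $J$ consecutive blocks and a remainder. For a split $\sigma$, let $q_\sigma$ be the following law on documents. The words of each block are drawn independently, in proportion to the vector $\hat WA$ computed from the earlier blocks. The remainder is drawn from $HA$.

Under $Q$, the joint probability of $\sigma$ and $x$ is $q_\sigma(x)$ times a product of probabilities for the block sizes. Hence $Q(x)\le\sum_\sigma q_\sigma(x)$. The average $q$ of the $q_\sigma$ is computable in polynomial time, and
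$$\mathrm{KL}(p\|q)\le\mathrm{KL}(p\|Q)+J\log(n+1).$$
Output $\log q(x)$, rounded to an integer. Since $\mathbb E(\log(q/p))_+\le1$, we have $\mathbb E|\log(p/q)|\le\mathrm{KL}(p\|q)+2$. The claim follows for large $n$. ∎

**Proof of Theorem 4.** We use the following result of [BK99]. For some $\varepsilon_1>0$, it is NP-hard to approximate the maximum cut of a cubic graph on $h$ vertices within $\varepsilon_1h$.

The weights $W_k$ are independent, with mean $\alpha$ and a finite exponential moment. Their density $g$ is continuous and positive on $(0,\infty)$, and it is not log-concave. For $a=0$ and $\alpha<1$ this is clear. For $a>0$, $e^yg(y)$ is proportional to a positive stable density, which has infinite mean and so is not log-concave.

By continuity, there are a rational $w$, a number $\tau\in(0,w)$, and constants $t_0\in(0,w-\tau)$ and $\kappa>1$ such that
$$g(y+\tau)g(y'-\tau)\ge\kappa\,g(y)g(y')\quad\text{whenever }|y-w|,|y'-w|<t_0.\tag{9}$$

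*Step 1: a bimodal gadget.* For an integer $m$ and an odd integer $r$, let $\nu_{m,r}$ be the law of $(W_i^+,W_i^-)_{i\le m}$ with density proportional to
$$e^{r\Phi}\prod_ig(W_i^+)g(W_i^-),\qquad\Phi=\sum_{i,j\le m}\Big[\log(W_i^++W_j^-)-\frac{W_i^++W_j^-}{2w}\Big].$$
Adding $\tau$ to every $W_i^+$ and subtracting it from every $W_i^-$ leaves $\Phi$ unchanged. By (9), the open cube in which all coordinates are within $t_0$ of $w$ has probability at most $\kappa^{-m}$.

The function $\Phi$ has compact superlevel sets in the closed orthant. It is maximal exactly on the segment
$$W_i^\pm=w\pm t\ \text{ for all }i,\qquad|t|\le w .$$
As $r\to\infty$, the mass outside any neighbourhood of this segment tends to zero, even when weighted by a fixed polynomial. Take a subsequential limit in $r$, and then one in $m$. This gives a symmetric law $\nu$ for $t\in[-w,w]$, with no mass in $(-t_0,t_0)$. Let $t_*$ be the least positive point of its support, and set
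$$\gamma=-\log\Big(1-\frac{t_*^2}{9w^2}\Big)>0,\qquad\delta=\frac{\gamma\varepsilon_1}{20}.$$

Put $P=2W_1^++W_1^-$ and $Q=W_1^++2W_1^-$. Given the weights, let $\sigma$ be the majority of $r$ independent signs, each positive with probability $W_1^+/(W_1^++W_1^-)$. Near the segment and outside the cube, this probability is bounded away from $1/2$. So, along the same iterated limits,
$$\mathbb E_{\nu_{m,r}}\big[P^iQ^j;\,\sigma=\pm\big]\longrightarrow\int_{\pm t>0}(3w+t)^i(3w-t)^j\,\nu(dt)>0\tag{10}$$
for all fixed $i,j$.

*Step 2: the instance.* The constants $b,m,r,\ell$ will be chosen in this order, independently of the graph. Put $u_0=rm/(2w)$. Each vertex $v$ has $2m$ topics $(v,\pm,i)$, and there are $\ell h$ extra topics. The words are as follows.

- The word $(v,i,j)$ has probability $1/(m+9)$ in each of the topics $(v,+,i)$ and $(v,-,j)$. It occurs $r$ times in the document.
- Each edge $e$ has two words $e^+$ and $e^-$, each occurring $b$ times. For $v\in e$, topic $(v,\pm,1)$ gives probability $2/(m+9)$ to $e^\pm$ and $1/(m+9)$ to $e^\mp$.
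- A filler word takes the remaining probability of the vertex topics. It does not occur.
- The extra topics emit only one further word. It occurs $n_2=\lceil u_0\alpha\ell\rceil h$ times.

The document length is $n=n_1+n_2$, where $n_1=(rm^2+3b)h$. Both $n$ and $K$ are constant multiples of $h$.

Let $\sigma_v$ be the majority sign among the labels of the $r$ copies of $(v,1,1)$. Let $\mathrm{unc}(\sigma)$ be the number of edges whose ends have the same sign.

Let $T_1$ and $T_2$ be the total weights of the vertex topics and of the extra topics. The identity $T^{-n}=\Gamma(n)^{-1}\int_0^\infty s^{n-1}e^{-sT}ds$ gives
$$p(x,\sigma)=\frac{\Gamma(n_2)}{\Gamma(n)}\,\mathbb E\,Z_\sigma(U).$$
Here $U$ is a Gamma$(n_2,1)$ variable divided by an independent copy of $T_2$, and
$$Z_\sigma(s)=s^{n_1}\,\mathbb E\Big[e^{-sT_1}\,\mathbb P(\sigma\mid W,x)\prod_j(WA)_{x_j}\Big].$$
The product runs over the $n_1$ occurrences of vertex and edge words.

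*Step 3: comparison with cuts.* At $s=u_0$, the vertex words and the exponential tilt the weights at each vertex to $\nu_{m,r}$. Up to a constant raised to the power $h$, $Z_\sigma(u_0)$ is therefore
$$\mathbb E_{\nu_{m,r}^{\otimes h}}\Big[\prod_{\text{edges }vv'}\Big(\frac{(P_v+P_{v'})(Q_v+Q_{v'})}{36w^2}\Big)^b;\ \text{the signs are }\sigma\Big].\tag{11}$$
Expanding the product expresses (11) with nonnegative coefficients through the moments in (10). Each term has one moment for each vertex, with $i,j\le3b$. Replacing these moments by their limits gives
$$\int\prod_{\text{edges }vv'}\Big(1-\frac{(t_v+t_{v'})^2}{36w^2}\Big)^b\prod_v1\{\sigma_vt_v>0\}\,\nu(dt_v).\tag{12}$$

The integral (12) is at most $e^{-b\gamma\,\mathrm{unc}(\sigma)}$. For a lower bound, restrict every $|t_v|$ to $[t_*,t_*+\xi]$. If $\xi>0$ is small enough, independently of $b$, this gives at least
$$\nu([t_*,t_*+\xi])^h\,e^{-b\gamma\,\mathrm{unc}(\sigma)-\delta bh}.$$

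Choose $b$ so that $\delta b\ge1$ and $\nu([t_*,t_*+\xi])\ge e^{-\delta b}$. By (10), choose $m$ and $r$ so that each required moment is within a factor $e^{1/2}$ of its limit. The finitely many one-vertex factors are positive and continuous in $s$. Hence there are an open interval $I\ni u_0$ and a constant $c_1$ such that
$$\big|\log Z_\sigma(s)-c_1h+b\gamma\,\mathrm{unc}(\sigma)\big|\le3\delta bh\qquad\text{for all }s\in I\text{ and all }\sigma.\tag{13}$$

For every $s>0$, the sum $\sum_\sigma Z_\sigma(s)$ is a mixed Poisson probability times the factorials of the counts. It is therefore at most $\big((r!)^{m^2}(b!)^3\big)^h$, whatever the value of $\ell$. Chernoff's bound gives $\mathbb P(U\notin I)\le e^{-c_2h}$, where $c_2\to\infty$ as $\ell\to\infty$. For a large constant $\ell$, (13) then yields
$$\Big|\log p(x,\sigma)-\log\frac{\Gamma(n_2)}{\Gamma(n)}-c_1h+b\gamma\,\mathrm{unc}(\sigma)\Big|\le4\delta bh .\tag{14}$$

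*Step 4: conclusion.* Sum over the $2^h$ sign vectors. By (14), $\log p(x)$ determines $b\gamma\min_\sigma\mathrm{unc}(\sigma)$ to within $5\delta bh$. Suppose we have an estimate of $\log p(x)$ with error at most $\delta bh$. Using a fixed rational approximation of $c_1$, we obtain the maximum cut to within $7\delta h/\gamma<\varepsilon_1h$. Since $\delta bh$ is a constant multiple of $n$, this proves Part 1.

Also by (14), the posterior probability that $\mathrm{unc}(\sigma)$ exceeds its minimum by $\varepsilon_1h$ or more is at most
$$2^he^{8\delta bh-b\gamma\varepsilon_1h}=2^he^{-12\delta bh}\le e^{-11h}.$$
A sampler within total variation distance $1/2$ would therefore find a cut within $\varepsilon_1h$ of the maximum, with probability at least $1/3$. Repeating it and keeping the best cut would give $\mathrm{NP}\subseteq\mathrm{BPP}$, and hence $\mathrm{NP}=\mathrm{RP}$. ∎
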